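# Would a Stronger Query Language Make Chase Termination Decidable? No Effective Homomorphism-Closed One Does

Claude

*Autonomous unpublished manuscript*

## Abstract

Larroque and Manière recently exhibited a decidable class of existential rule sets in which conjunctive query entailment is decidable and chase termination is not. They asked for a homomorphism-closed query language whose decidable entailment would exclude this situation. We prove that there is none among the *effective* languages, those whose queries can all be evaluated on finite databases by one algorithm. For each effective homomorphism-closed language, we build a decidable class of rule sets in which entailment is decidable, while all-instance termination of the oblivious, semi-oblivious, restricted and core chases is exactly as hard as for arbitrary rules. Membership in *bts* is $\Pi^0_2$-hard in that class. For the core chase and for *bts*, the class necessarily depends on the language.

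## 1 Introduction

In ontology-based data access, queries are answered over a database together with its consequences under an ontology. When the ontology consists of existential rules, even entailment of Boolean conjunctive queries (BCQs) is undecidable [Beeri and Vardi, 1981]. Decidability is recovered if the chase terminates, if queries can be rewritten into first-order logic (*fus*), or if there are universal models of finite treewidth (*bts*) [Baget et al., 2011]. None of these properties can be tested in general. They define *abstract* classes, whereas a class with decidable membership is called *concrete*.

Inside several concrete classes with decidable entailment, termination can nevertheless be tested. This holds for the oblivious and semi-oblivious chases on guarded and sticky rules [Calautti et al., 2015; Calautti and Pieris, 2019], for the core chase on guarded rules [Hernich, 2012], and for the restricted chase on single-head guarded and sticky rules [Gogacz et al., 2020].

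Larroque and Manière [2026] showed that decidable BCQ entailment does not explain these results. They built a concrete class with decidable BCQ entailment in which chase termination and *bts* membership are undecidable, by reduction from the halting problem. Their class does not withstand stronger queries: its universal models may contain an infinite successor chain, on which a Datalog query can run any counter machine. They left open the problem of finding a homomorphism-closed query language whose decidable entailment does guarantee decidable chase termination.

Call a language *effective* if one algorithm evaluates its queries on finite databases, in the absence of rules. BCQs, conjunctive two-way regular path queries, Datalog and disjunctive Datalog are effective and homomorphism-closed, and so is their union. For *fus*, no such language helps, because boundedness of Datalog programs is already undecidable [Gaifman et al., 1993]. We prove that none helps for termination or *bts* either.

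**Theorem 1.** *For every effective homomorphism-closed query language $\mathcal L$, there is a concrete class $\mathcal C$ of rule sets with the following properties.*

1. *All-instance chase termination in $\mathcal C$ is*
   - *$\Sigma^0_1$-complete for the oblivious and semi-oblivious chases;*
   - *$\Pi^0_2$-complete for the core chase, and for the restricted chase under some fair order;*
   - *$\Pi^1_1$-complete for the restricted chase under all fair orders.*
2. *Membership in bts is $\Pi^0_2$-hard in $\mathcal C$.*
3. *Entailment of $\mathcal L$-queries is decidable in $\mathcal C$, the rule set, the instance and the query all being part of the input.*

The degrees in Point 1 are those of the unrestricted problems [Gogacz and Marcinkowski, 2014; Grahne and Onet, 2018; Carral et al., 2025], so they cannot be raised. Instances and queries may use every predicate of the rules, including auxiliary ones. The $\Sigma^0_1$ and $\Pi^1_1$ bounds hold in a subclass that is independent of $\mathcal L$. For the core chase and *bts*, no single class works for all $\mathcal L$ (Proposition 17).

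Section 3 defines the class, Section 4 proves Points 1 and 2, and Section 5 proves Point 3. The main idea is to let the rules grow an infinite branch whose $i$-th turn forces the answer to the $i$-th entailment question. This differs from the general criteria of Feller et al. [2025] for homomorphism-closed queries, which rely on models of finite width and on logical definability of the query.

Several ingredients are borrowed. Having each term run its own computation comes from Gogacz and Marcinkowski [2014]. Hiding finished computations under additional atoms follows the flooding of Larroque and Manière. Emergency brakes are due to Krötzsch et al. [2019], and their repeated use for $\Pi^1_1$-hardness to Carral et al. [2025]. The branch is chosen by a finite-extension argument combined with Kleene's recursion theorem [Rogers, 1967].

## 2 Preliminaries

**First-order logic.** An *instance* is a finite set of atoms, and $\mathsf{adom}(I)$ is the set of terms of $I$. Homomorphisms fix constants, and $I\to J$ means that there is one from $I$ to $J$. A *rule* is a constant-free sentence $B\to\exists\bar z\,H$ with $B,H$ conjunctions of atoms. It is *Datalog* if $\bar z$ is empty. Its *frontier* is the set of variables common to $B$ and $H$. A *knowledge base* (KB) is a pair $\langle\mathcal R,I\rangle$ of a finite rule set and an instance. A model of a KB is *universal* if it maps homomorphically to every model.

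**Definition 2.** A *query language* is a decidable set $\mathcal L$ of strings together with a relation $J\models q$ between possibly infinite atom sets $J$ and strings $q\in\mathcal L$. It is *homomorphism-closed* if $J\models q$ and $J\to J'$ imply $J'\models q$. It is *effective* if $J\models q$ is decidable given $q$ and a finite $J$.

A KB *entails* $q$ if all its models satisfy $q$. For homomorphism-closed languages, this holds exactly when a universal model satisfies $q$.

**The chase.** A *trigger* is a rule with a homomorphism from its body to the current instance. Applying it adds the head, with fresh variables, called *nulls*, in place of $\bar z$. A *derivation* is a sequence of applications, each adding some atom. The instances along it are its *stages*, and their union is its *result*.

An oblivious ($\mathbb O$) derivation applies each trigger at most once. A semi-oblivious ($\mathbb{SO}$) derivation applies each rule at most once per image of its frontier. A restricted ($\mathbb R$) derivation applies only triggers whose head is not yet satisfied. A derivation is *fair* if no trigger remains applicable forever. Its result is then a universal model.

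A rule set is in $\mathrm{CT}^{\mathbb X}_\forall$ (resp. $\mathrm{CT}^{\mathbb X}_\exists$) if, from every instance, every (resp. some) fair $\mathbb X$-derivation is finite. The core chase terminates exactly on the KBs with a finite universal model [Deutsch et al., 2008]. We write $\mathrm{CT}^{\rm core}$ for the rule sets on which it terminates from every instance. Then
$$\mathrm{CT}^{\mathbb O}_\forall\subseteq \mathrm{CT}^{\mathbb{SO}}_\forall\subseteq \mathrm{CT}^{\mathbb R}_\forall\subseteq \mathrm{CT}^{\mathbb R}_\exists\subseteq \mathrm{CT}^{\rm core}.$$
The first two classes are in $\Sigma^0_1$ [Marnette, 2009], the third is in $\Pi^1_1$, and the last two are in $\Pi^0_2$; see [Carral et al., 2025].

***bts*.** A rule set is *bts* if with every instance it has a universal model of finite treewidth. This class contains $\mathrm{CT}^{\rm core}$. We only use that an atom set has infinite treewidth if infinitely many of its terms pairwise occur together in atoms. We call such a set of terms an *infinite clique*.

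### 2.1 Machines

We reduce from three problems [Rogers, 1967].

- Whether a Turing machine halts on the empty tape is $\Sigma^0_1$-complete.
- Whether a machine halts on every input $n\in\mathbb N$ is $\Pi^0_2$-complete. By convention, these machines stop at once on input $0$.
- Whether a relation $\succ$ on $\mathbb N$ is *well-founded*, meaning that there is no infinite chain $n_1\succ n_2\succ\cdots$, is $\Pi^1_1$-complete. Here $\succ$ is given by a polynomially clocked machine on unary inputs.

The time bound in the last problem is obtained by padding. It is $\Pi^1_1$-complete whether, for a machine $A$, no infinite sequence of numbers has all its finite prefixes accepted by $A$. Call $n$ *valid* if it codes a pair $(\sigma,t)$, with $t\le n$, such that $A$ accepts every prefix of the finite sequence $\sigma$ within $t$ steps. Put $m\succ n$ if both are valid and the sequence of $n$ extends that of $m$ by one entry.

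For an alphabet $\Gamma$ and $a\in\Gamma$, an atom $\mathtt E_a(y,z)$ is an *$a$-edge*. A walk along edges has a *label* in $\Gamma^*$. For $u=a_1\cdots a_m$, let $\mathsf{Path}(u)=\{\mathtt E_{a_j}(j-1,j)\mid 1\le j\le m\}$. We need the following form of the fact that Datalog captures polynomial time on words [Papadimitriou, 1985; Dantsin et al., 2001].

**Lemma 3.** *From a polynomially clocked machine for $P\subseteq\Gamma^+$, one can compute a Datalog program $\Pi_P$ whose head predicates are fresh and include a binary $\mathtt P$, with this property: $\Pi_P$ derives $\mathtt P(s,t)$ from $\mathsf{Path}(a_1\cdots a_m)$ exactly when $s<t$ and $a_{s+1}\cdots a_t\in P$.*

*Proof.* Take a one-tape machine and a number $k$ such that inputs of length $\ell\ge1$ need fewer than $(\ell+1)^k-1$ steps. The edges give the successor relation on positions, hence their order. With parameters $s<t$, Datalog then defines the lexicographic order and successor on $[s,t]^k$. Use these tuples as times and as tape cells, with one predicate for each possible cell content, state and head marker included.

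At the first time, the first $t-s$ cells are filled from the edges and the others are blank. At any later time, the content of a cell is determined by at most three cells at the preceding time, which takes finitely many rules. A last rule derives $\mathtt P(s,t)$ from an accepting state. ∎

## 3 The Rule Sets

The class consists of three families. *Clock* sets handle the oblivious and semi-oblivious chases. *Brake* sets handle $\mathrm{CT}^{\mathbb R}_\forall$. *Tree* sets, the main construction, handle the remaining cases.

### 3.1 Private Computations

The initial instance may contain arbitrary atoms over the predicates of $\Pi_P$. To contain their effect, each term gets its own copy of the program. Let $\Pi_P^*$ result from $\Pi_P$ by inserting one new variable $x$ as first argument of every atom and renaming $\mathtt E_a$ to $\mathtt V_a$. No other rule will derive the head predicates of $\Pi^*_P$.

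The *view* of a term $x$ in $J$ is $\{\mathtt E_a(y,z)\mid \mathtt V_a(x,y,z)\in J\}$. A term is *clean* if the initial instance mentions it at most in edges and in atoms of a unary predicate $\mathtt{Root}$. Every null is clean.

**Lemma 4.**

1. *If $J$ satisfies $\Pi^*_P$ and the view of $x$ has a walk from $y$ to $z$ with label in $P$, then $\mathtt P(x,y,z)\in J$.*
2. *Let $J$ be a stage and $x$ a clean term. Let $g$ be an edge-preserving map from the view of $x$ to $\mathsf{Path}(u)$, not required to fix constants. If $\mathtt P(x,y,z)\in J$, then $y,z$ occur in the view, $g(y)<g(z)$, and the factor of $u$ between these positions is in $P$.*

*Proof.* Datalog derivations can be transported along edge-preserving maps. For (1), transport a derivation on a path to the given walk. For (2), cleanness implies that $\Pi_P$ derives $\mathtt P(y,z)$ from the view. Transport that derivation along $g$ and apply Lemma 3. ∎

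### 3.2 Clock Sets and Brake Sets

Let $\Gamma=\{0,1\}$. The *reading rules* for a polynomial-time language $\mathit{More}\subseteq\Gamma^+$ consist of $\Pi^*_{\mathit{More}}$ and, for $a\in\Gamma$,
$$\begin{aligned}
\mathtt E_a(y,x)&\to\mathtt{See}(x,x),\\
\mathtt{See}(x,z),\ \mathtt E_a(y,z)&\to\mathtt V_a(x,y,z),\\
\mathtt{More}(x,y,x)&\to\mathtt{See}(x,y).
\end{aligned}$$
Thus $x$ reads edges backwards for as long as the word it has read lies in $\mathit{More}$.

**Lemma 5.** *Let $y_k,\dots,y_0=x$ be a walk in $J$ with label $u$, where $k\ge1$.*

1. *If $J$ satisfies the reading rules and all nonempty proper suffixes of $u$ are in More, then the walk lies in the view of $x$. If also $u\in\mathit{More}$, then $\mathtt{See}(x,y_k)\in J$.*
2. *Suppose that $J$ is a stage, the $y_j$ are distinct, $y_0,\dots,y_{k-1}$ are nulls with exactly one incoming edge each, and $u\notin\mathit{More}$. Then the view of $x$ is contained in the walk, and $\mathtt{See}(x,y)\in J$ implies $y\in\{y_0,\dots,y_{k-1}\}$.*

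*Proof.* Item (1) follows from Lemma 4(1) by induction on $k$. For (2), we check that each step of the derivation preserves both conclusions. The first rule adds only $\mathtt{See}(x,y_0)$. The second adds to the view the unique edge into some $y_j$ with $j<k$. For the third, Lemma 4(2) gives $y=y_j$, where the suffix of $u$ of length $j$ is in $\mathit{More}$. Hence $j<k$. ∎

For a machine $M$, the **clock set** $\mathcal R^{\rm clk}_M$ contains the reading rules for
$$\mathit{More}=\{0^t\mid t\ge1,\ M\text{ does not halt on the empty tape within }t\text{ steps}\}$$
and the rules
$$\begin{aligned}
\mathtt{See}(x,y),\ \mathtt{Root}(y)&\to\mathtt{Go}(x),\\
\mathtt{Go}(x),\ \mathtt E_0(x,b),\ \mathtt E_0(b,b)&\to\exists y\ \mathtt E_0(x,y),\ \mathtt E_0(y,b). &&(R_{\rm tick})
\end{aligned}$$

For a relation $\succ$, let $\mathit{Next}=\{10^m10^n\mid m\succ n\}$, and let $\mathit{More}$ be the set of nonempty words with at most one $1$. Write $\mathsf{Tied}(x,b)$ for the conjunction $\mathtt{Real}(x),\mathtt E_0(x,b),\mathtt E_0(b,b),\mathtt E_1(b,b)$. The **brake set** $\mathcal R^{\rm brk}_\succ$ contains the reading rules, $\Pi^*_{\mathit{Next}}$, and
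$$\begin{aligned}
\mathtt{Next}(x,y,x)&\to\mathtt{Go}(x), &&(R_{\rm next})\\
\mathsf{Tied}(x,b)&\to\exists y\ \mathtt E_0(x,y),\ \mathsf{Tied}(y,b), &&(R_{\rm grow})\\
\mathtt{Go}(x),\ \mathsf{Tied}(x,b)&\to\exists y,c\ \mathtt E_1(x,y),\ \mathsf{Tied}(y,c), &&(R_{\rm jump})\\
\mathsf{Tied}(x,b)&\to\mathtt{Real}(b),\ \mathtt E_1(x,b). &&(R_{\rm brake})
\end{aligned}$$

### 3.3 Tree Sets

Now let $\Gamma=\{0,1,\#\}$. Let $\varphi_e$ be the $e$-th partial computable function, with nonzero outputs read as $1$, and put $\alpha_i=\varphi_e(i)$. Let $\alpha[t]$ be the longest word $\alpha_0\cdots\alpha_{k-1}$ with $k\le t$ such that each of its bits is computed within $t$ steps. This word is defined even when $\varphi_e$ is partial, and it is a prefix of $\alpha[t+1]$.

Given $e$ and a machine $M$, define two sets of nonempty words. Here and below, $v$ ranges over $\{0,1\}^*$.

- $\mathit{Live}$ contains the words $\#^nv$ such that $M$ does not halt on $n$ within $\bigl|\alpha[|v|]\bigr|$ steps.
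- $\mathit{Dead}$ contains the words that are *not* of the form $\#^nv$ with $\alpha[|v|]$ a prefix of $v$.

Polynomially clocked machines for both sets can be computed from $e$ and $M$. The **tree set** $\mathcal R_{e,M}$ contains $\Pi^*_{\mathit{Live}}$, $\Pi^*_{\mathit{Dead}}$ and the following rules, for all $a,a'\in\Gamma$ with $a\ne a'$:
$$\begin{aligned}
\mathtt{Go}(x)&\to\exists y\ \mathtt E_0(x,y) &&(R_0)\\
\mathtt E_0(x,z),\ \mathtt{Full}(z)&\to\exists y\ \mathtt E_1(x,y) &&(R_1)\\
\mathtt E_1(x,y),\ \mathtt{Full}(y)&\to\mathtt{Full}(x) &&(R_{\rm up})\\
\mathtt{Full}(x)&\to\mathtt E_0(x,x),\ \mathtt E_1(x,x) &&(R_{\rm loop})\\[6pt]
\mathtt E_a(y,x)&\to\mathtt{See}(x,x) &&(V_1)\\
\mathtt{See}(x,z),\ \mathtt E_a(y,z)&\to\mathtt{See}(x,y) &&(V_2)\\
\mathtt{See}(x,y),\ \mathtt{Root}(y)&\to\mathtt{On}(x,y) &&(V_3)\\
\mathtt{On}(x,y),\ \mathtt E_a(y,z),\ \mathtt{See}(x,z)&\to\mathtt{On}(x,z),\ \mathtt V_a(x,y,z) &&(V_4)\\[6pt]
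\mathtt{On}(x,x)&\to\mathtt{Same}(x,x,x) &&(A_1)\\
\mathtt{Same}(x,y,z),\ \mathtt V_a(x,y',y),\ \mathtt V_a(x,z',z)&\to\mathtt{Same}(x,y',z') &&(A_2)\\
\mathtt{Same}(x,y,z),\ \mathtt V_a(x,y',y),\ \mathtt V_{a'}(x,z',z)&\to\mathtt{Full}(x) &&(A_3)\\
\mathtt{Same}(x,y,z),\ \mathtt{Root}(y),\ \mathtt V_a(x,z',z)&\to\mathtt{Full}(x) &&(A_4)\\[6pt]
\mathtt{Root}(y),\ \mathtt{Live}(x,y,x)&\to\mathtt{Go}(x) &&(R_{\rm live})\\
\mathtt{Root}(y),\ \mathtt{Dead}(x,y,x)&\to\mathtt{Full}(x) &&(R_{\rm dead})
\end{aligned}$$

The first four rules explore a binary tree depth first: a $1$-child is created only after the $0$-child has become *full*, that is, satisfies $\mathtt{Full}$. A full term receives loops, onto which its descendants can be folded. The other rules let a term inspect the walks that reach it from a *root*, a term satisfying $\mathtt{Root}$. The term becomes full if these walks disagree with each other or visibly depart from $\alpha$.

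An *address* of $x$ is the label of a walk from a root to $x$. In a semi-oblivious or restricted derivation from $I$, rule $R_a$ is applied at most once at each term $x$, and we name the resulting null $xa$. Every term is then of the form $dv$ with $d\in\mathsf{adom}(I)$, and its *depth* is $|v|$.

Section 5 also needs *extended stages*, which are reached from $I$ by semi-oblivious steps and by steps that declare an existing term full. Lemma 4 applies to them with the same proof. Every extended stage has the following properties.

- **(F1)** Its edges are those of $I$, edges $\mathtt E_a(x,xa)$, and $0$- or $1$-loops at full terms. Its roots are those of $I$.
- **(F2)** Suppose $x$ is not full and has no outgoing $0$-edge in $I$. If the body of $R_1$ matches at $x$, then $x0$ exists and is full. In particular, $\mathtt{Go}(x)$ holds.
- **(F3)** If $dv$ has exactly one address, then no term on a walk from a root to $dv$ lies on a cycle or has a loop. The address is therefore $uv$, where $u$ is an address of $d$ in $I$ and $|u|<|\mathsf{adom}(I)|$.

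Property (F1) is read off the rules, and (F2) follows from it. For (F3), inserting a cycle into the walk would give a longer address.

**Lemma 6.**

1. *Let $J$ satisfy the Datalog rules of $\mathcal R_{e,M}$. A term with an address in Live satisfies $\mathtt{Go}$. A term with an address in Dead, or with two different addresses, is full.*
2. *Let $J$ be an extended stage and $x$ a clean term with at most one address. If $\mathtt{Go}(x)\in J$, then $x$ has an address in Live. If the body of $A_3$, $A_4$ or $R_{\rm dead}$ matches at $x$, then $x$ has an address in Dead.*

*Proof.* (1) Rules $V_1$–$V_4$ put every walk from a root to $x$ into the view of $x$. Lemma 4(1) then gives the claims on $\mathit{Live}$ and $\mathit{Dead}$. Given two such walks with different labels, $A_1$ and $A_2$ follow them backwards along the longest common suffix of the labels. At that point either the next letters differ and $A_3$ applies, or exactly one walk is exhausted and $A_4$ applies.

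(2) Since $x$ is clean, induction on the steps shows that:

- $\mathtt{See}(x,y)$ implies that there is a walk from $y$ to $x$;
- each $y$ with $\mathtt{On}(x,y)$, and each edge of the view, lies on a walk from a root to $x$;
- $\mathtt{Same}(x,y,z)$ implies that there are equally labelled walks from $y$ and from $z$ to $x$.

A match of $A_3$ or $A_4$ would thus give $x$ two addresses. If $x$ has no address, its view is empty, so neither $R_{\rm live}$ nor $R_{\rm dead}$ matches.

Otherwise let $u$ be the address of $x$. Every term $y$ of the view has exactly one address, which is a prefix of $u$. Let $g(y)$ be its length. Then $g$ maps the view to $\mathsf{Path}(u)$, preserves edges, sends roots to $0$ and sends $x$ to $|u|$. Lemma 4(2) concludes. ∎

**The class.** Let $\mathcal C_e$ consist of all clock sets, all brake sets, and the sets $\mathcal R_{e,M}$ for all $M$. To each set we add the rule $\mathtt{Root}(x_0),\dots,\mathtt{Root}(x_m)\to\mathtt{Root}(x_0)$, where $m$ is the code of the machine it is built from. This rule is never applied. It bounds $m$ by the size of the set, so a finite search decides membership in $\mathcal C_e$ and recovers the machine. Hence $\mathcal C_e$ is concrete.

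The class of Theorem 1 is $\mathcal C_e$ for an index $e$ of a total function, chosen in Section 5.

## 4 Hardness of Chase Termination and *bts*-Recognition

We prove Points 1 and 2 for every $e$ such that $\varphi_e$ is total. In that case $\alpha=\alpha_0\alpha_1\cdots$ is an infinite word and $|\alpha[t]|$ tends to infinity.

### 4.1 Non-Termination

**Proposition 7.** *If $M$ does not halt on the empty tape, then $\mathcal R^{\rm clk}_M\notin\mathrm{CT}^{\mathbb{SO}}_\forall$.*

*Proof.* Consider a fair semi-oblivious derivation from $\{\mathtt{Root}(d),\mathtt E_0(d,d)\}$, and put $x_0=d$. Suppose that $\mathtt E_0(x_j,d)$ holds and that a nonempty walk of $0$-edges leads from $d$ to $x_j$, as is the case for $j=0$. Every nonempty word $0^t$ is in $\mathit{More}$, so Lemma 5(1) gives $\mathtt{See}(x_j,d)$, hence $\mathtt{Go}(x_j)$. Rule $R_{\rm tick}$ then creates a null $x_{j+1}$ with the same two properties. ∎

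**Proposition 8.** *If $\succ$ is not well-founded, then $\mathcal R^{\rm brk}_\succ\notin\mathrm{CT}^{\mathbb R}_\forall$.*

*Proof.* Let $n_1\succ n_2\succ\cdots$. Start from a path labelled $10^{n_1}$ that ends in $x_1$, together with $\mathtt{Go}(x_1)$ and $\mathsf{Tied}(x_1,b)$ for a new constant $b$.

We build a restricted derivation in rounds. At the start of round $j$, the term $x_j$ ends a walk labelled $10^{n_j}$, satisfies $\mathtt{Go}$, is tied to some term, and has no outgoing $1$-edge. The round has four parts.

1. Apply $R_{\rm jump}$ at $x_j$, creating $y$ and $c$. This is allowed because $x_j$ has no outgoing $1$-edge.
2. Apply $R_{\rm grow}$ $n_{j+1}$ times to build a path from $y$, and call its end $x_{j+1}$. Each step is allowed, because the only $0$-successor of the current term is $c$ and $\mathtt{Real}(c)$ is absent.
3. Saturate under the reading rules, $\Pi^*_{\mathit{Next}}$ and $R_{\rm next}$. This adds no edge. By Lemmas 5(1) and 4(1), it yields $\mathtt{Go}(x_{j+1})$.
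4. Go through the finitely many triggers that existed at the start of the round, and apply each one that is still applicable.

No atom added in part 4 mentions $x_{j+1}$, so the invariant is kept. The derivation is infinite, and part 4 makes it fair. ∎

We turn to tree sets. A word is *on track* if it is $\#^nv$ for some prefix $v$ of $\alpha$. Such a word is not in $\mathit{Dead}$, and one of its two extensions by a bit is again on track. The next two lemmas show that the exploration follows $\alpha$. We write $U$ for the result of a fair semi-oblivious derivation from $\langle\mathcal R_{e,M},I\rangle$.

**Lemma 9.** *Let $x$ have exactly one address $u$ in a stage $J$. If $v$ is nonempty and $uv$ is on track, then $\mathtt{Full}(xv)\notin J$.*

*Proof.* Let $Y$ be the set of nulls $xv$ with $v$ nonempty and $uv$ on track. Suppose some member of $Y$ is full in $J$, and consider the first step that makes one full, say $y=xv$. Before this step no member of $Y$ has a loop. By (F1), the only possible address of $y$ is then $uv$, which is not in $\mathit{Dead}$.

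By Lemma 6(2), the step applies $R_{\rm up}$, so $y1$ is already full. By (F2), $y0$ was full when $y1$ was created. One of $y0,y1$ belongs to $Y$, which contradicts the choice of the step. ∎

**Lemma 10.** *Let $w=\alpha_0\cdots\alpha_{i-1}$. If $\alpha_i=1$ and $M$ does not halt on $n$ within $i$ steps, then every term of $U$ with address $\#^nw0$ is full.*

*Proof.* We prove the claim for every term $x$ with an address $\#^nw0v$, by downward induction on $|v|$. If $\alpha[|w0v|]$ has more than $i$ bits, then it starts with $w1$, so the address is in $\mathit{Dead}$ and $x$ is full. This covers all sufficiently long $v$.

Otherwise the address is in $\mathit{Live}$, so $x0$ exists. It is full by induction. Then $x1$ exists, and it is full by induction too. Rule $R_{\rm up}$ makes $x$ full. ∎

**Lemma 11.** *If $M$ does not halt on some input, then for some $I$ the model $U$ has an infinite clique that is fixed pointwise by every homomorphism $U\to U$.*

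*Proof.* Let $M$ diverge on $n$, so that $n\ge1$. Take constants $c_0,\dots,c_n$ and
$$I=\{\mathtt{Root}(c_0)\}\cup\{\mathtt E_\#(c_{m-1},c_m)\mid 1\le m\le n\}.$$

No $c_m$ becomes full. Otherwise, consider the first step making some $c_m$ full. Before it, the clean term $c_m$ has the single address $\#^m$, which is not in $\mathit{Dead}$. So the step applies $R_{\rm up}$. By (F1) and (F2), both $c_m0$ and $c_m1$ are then full, contrary to Lemma 9.

Put $b_j=c_n\alpha_0\cdots\alpha_{j-1}$. These terms all exist, by induction on $j$. Indeed, $b_j$ has an address in $\mathit{Live}$, so $b_j0$ exists. If $\alpha_j=1$, then $b_j0$ is full by Lemma 10, so $b_j1$ exists.

Since $c_n$ has a single address at every stage, Lemma 9 shows that no $b_j$ is full. Hence $b_{j+1}$ is the only $\alpha_j$-successor of $b_j$. A homomorphism $U\to U$ fixes the constant $b_0$, and therefore every $b_j$. Finally, $V_1$ and $V_2$ give $\mathtt{See}(b_j,b_k)$ for all $k<j$. ∎

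### 4.2 Termination

Only finitely many atoms can be derived over finitely many terms, so in each case it suffices to show that finitely many terms are created.

**Proposition 12.** *If $M$ halts on the empty tape, then $\mathcal R^{\rm clk}_M\in\mathrm{CT}^{\mathbb O}_\forall$.*

*Proof.* Let $M$ halt within $t\ge1$ steps, and consider an oblivious derivation from $I$. No rule creates a loop, so the variable $b$ of $R_{\rm tick}$ is always mapped into $\mathsf{adom}(I)$. Thus every null has exactly one incoming edge, from its parent, and every term has at most $|\mathsf{adom}(I)|$ children.

A null at depth at least $t$ in this forest satisfies the hypotheses of Lemma 5(2) with $u=0^t$. It sees only nulls, hence no root, and never satisfies $\mathtt{Go}$. The forest therefore has depth at most $t$. ∎

**Proposition 13.** *If $\succ$ is well-founded, then $\mathcal R^{\rm brk}_\succ\in\mathrm{CT}^{\mathbb R}_\forall$.*

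*Proof.* Suppose there is an infinite fair restricted derivation from $I$. Call a null *ordinary* if it is created for the variable $y$, and a *brake* if it is created for $c$. An ordinary null is a *child* of the term matched by $x$.

Every added edge ends in a fresh ordinary null or in a term with both loops, and ordinary nulls never receive loops. So each ordinary null has exactly one incoming edge. Moreover, once a term $x$ exists, its new $0$-successors are all ordinary. Hence $x$ is only ever tied to finitely many terms. An ordinary null is tied only to the term it was tied to at creation, and a brake can be tied only to itself.

If $\mathsf{Tied}(c,c)$ holds, then $c$ itself witnesses both existential heads at $c$, so brakes have no children. Every other term has finitely many children: at most one by $R_{\rm jump}$, and at most one by $R_{\rm grow}$ for each term it is tied to. Each brake is created along with an ordinary null, so there are infinitely many ordinary nulls. König's lemma gives an infinite path of them, each a child of the preceding one.

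Suppose its label has finitely many $1$s. Then almost all its terms are created by $R_{\rm grow}$ with the same $b$. By fairness, $\mathtt{Real}(b)$ appears at some stage. From then on $y=b$ satisfies all these triggers, a contradiction.

The label therefore has a suffix $10^{n_1}10^{n_2}1\cdots$. Fix $j$, and let $x$ be the null that ends the factor $u=10^{n_j}10^{n_{j+1}}$. Rule $R_{\rm jump}$ is applied at $x$, so some atom $\mathtt{Next}(x,y,x)$ is derived. As $u\notin\mathit{More}$, Lemmas 5(2) and 4(2) show that a suffix of $u$ is in $\mathit{Next}$. Only $u$ itself has two $1$s, so $n_j\succ n_{j+1}$. This holds for every $j$, contradicting well-foundedness. ∎

**Proposition 14.** *If $M$ halts on every input, then $\mathcal R_{e,M}\in\mathrm{CT}^{\mathbb R}_\exists$.*

*Proof.* Given $I$, choose $i$ such that $M$ halts within $i$ steps on all $n<|\mathsf{adom}(I)|$. Choose $N$ with $|\alpha[N]|\ge i$. Run the restricted chase for as long as possible, giving priority to Datalog rules.

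Suppose $R_0$ or $R_1$ is applied at a null $x$. Then $x$ is not full, since its loops would satisfy the head. In both cases $\mathtt{Go}(x)$ holds, using (F2) for $R_1$. By Lemma 6, $x$ has exactly one address, and this address is some $\#^nv\in\mathit{Live}$. By (F3), $n<|\mathsf{adom}(I)|$ and the depth of $x$ is at most $|v|$. The definition of $\mathit{Live}$ now gives $|v|<N$.

So the derivation is finite. It ends with no applicable trigger, and is therefore fair. ∎

### 4.3 Treewidth

**Theorem 15.** *The following are equivalent: $M$ halts on every input; $\mathcal R_{e,M}\in\mathrm{CT}^{\mathbb R}_\exists$; $\mathcal R_{e,M}\in\mathrm{CT}^{\rm core}$; $\mathcal R_{e,M}$ is bts.*

*Proof.* Each statement implies the next, the first by Proposition 14. Suppose $M$ diverges on some input, and take $I$ and $U$ from Lemma 11. For any universal model $W$ of this KB, there are homomorphisms $f:U\to W$ and $g:W\to U$. Since $g\circ f$ fixes the clique, $f$ is injective on it. So $W$ contains an infinite clique, and $\mathcal R_{e,M}$ is not *bts*. ∎

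Propositions 7 and 12 give $\Sigma^0_1$-hardness for $\mathrm{CT}^{\mathbb O}_\forall$ and $\mathrm{CT}^{\mathbb{SO}}_\forall$ in $\mathcal C_e$. Propositions 8 and 13 give $\Pi^1_1$-hardness for $\mathrm{CT}^{\mathbb R}_\forall$. Theorem 15 gives the three $\Pi^0_2$ lower bounds. With the upper bounds recalled in Section 2, this proves Points 1 and 2 of Theorem 1.

The class *bts* is sometimes defined through the treewidth of the oblivious or semi-oblivious chase itself. That version is also undecidable in $\mathcal C_e$. The chase of a clock set is finite when $M$ halts, and otherwise the terms $x_j$ of Proposition 7 form an infinite $\mathtt{See}$-clique.

## 5 Decidability of Query Entailment

Fix an effective homomorphism-closed language $\mathcal L$.

Clock and brake sets are logically equivalent to their Datalog rules. Indeed, $R_{\rm tick}$ is always satisfied by $y=b$. In any model of $R_{\rm brake}$, the rules $R_{\rm grow}$ and $R_{\rm jump}$ are satisfied by $y=c=b$. Saturating the instance under the Datalog rules thus yields a finite universal model, on which we evaluate the query. This part of the class does not depend on $\mathcal L$.

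For tree sets, the algorithm will answer each entailment question by returning one bit of $\alpha$. To arrange this, we compute from the first $i$ bits a finite instance that lies below $U$ in the homomorphism order if the next bit is $1$, and above $U$ if it is $0$. This instance describes the moment when the $0$-children at level $i$ are full and their siblings have not yet been created.

### 5.1 A Finite Instance on Either Side of the Chase

Let $i\ge|\mathsf{adom}(I)|$, and assume for now only that $w=\alpha_0\cdots\alpha_{i-1}$ is defined. Let $N$ be the least $t>i$ with $|\alpha[t]|\ge i$. Call $dv$ a *pivot* if there are $u$ and $n$ such that

- $u$ is an address of $d$ in $I$ with $|u|<|\mathsf{adom}(I)|$,
- $uv=\#^nw$, and
- $M$ does not halt on $n$ within $i$ steps.

The set of pivots is finite and computable. Since $|u|<i$, every pivot has positive depth.

Let $T(e,M,I,i)$ be obtained from $I$ by applying $\mathcal R_{e,M}$ semi-obliviously until nothing changes, with three modifications:

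- (a) neither $R_0$ nor $R_1$ is applied at a term of depth $N$;
- (b) $R_1$ is not applied at a pivot;
- (c) whenever $x$ is a pivot and $x0$ exists, $\mathtt{Full}(x0)$ is added.

By (a), the process stops. Its result is an extended stage that satisfies all Datalog rules. It is computable from $e,M,I,i$ whenever $\varphi_e(0),\dots,\varphi_e(i-1)$ are defined, because the rules simulate $\varphi_e$ only for bounded numbers of steps.

**Lemma 16.** *Let $\varphi_e$ be total and $T=T(e,M,I,i)$. If $\alpha_i=1$, then $T\subseteq U$. If $\alpha_i=0$, then $U\to T$.*

*Proof.* Let $\alpha_i=1$. The model $U$ is closed under semi-oblivious applications, with the same names for nulls. By Lemma 10 it is also closed under (c). Hence $T\subseteq U$.

Now let $\alpha_i=0$. We first show that cutting at depth $N$ is harmless.

*Claim. In $T$, every term of depth $N$ that satisfies $\mathtt{Go}$ is full.*

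Let $y$ be a counterexample. By Lemma 6, it has exactly one address, which is in $\mathit{Live}$ and not in $\mathit{Dead}$. Write this address as $\#^nv$. By (F3), $|v|\ge N$, so $\alpha[|v|]$ has at least $i$ bits. Hence $w$ is a proper prefix of $v$, and $M$ does not halt on $n$ within $i$ steps.

By (F3) again, the term $x$ reached after reading $\#^nw$ on a walk from a root to $y$ is a pivot. The walk continues to $x0$ or to $x1$. The term $x1$ does not exist, by (b). The term $x0$ is full by (c), so it has a loop, which (F3) excludes. This proves the claim.

For a term $x=dv$ of $U$, let $h(x)=dv'$, where $v'$ is the shortest prefix of $v$ with $\mathtt{Full}(dv')\in T$. If there is no such prefix, let $h(x)=x$. The map $h$ is the identity on $\mathsf{adom}(I)$. We show by induction that $h(J)\subseteq T$ for every stage $J$ of the derivation of $U$.

This holds for $I$. It is preserved by Datalog steps, because $T$ satisfies the Datalog rules. Consider a step that applies $R_a$ at $x$ in $J$, adding $\mathtt E_a(x,xa)$.

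If $h(x)$ is full in $T$, then $h(xa)=h(x)$, and the new edge is mapped to a loop of $T$.

Otherwise $h(x)=x$ and $h(xa)=xa$. By the induction hypothesis, $x$ is not full in $J$, and the body of $R_a$ matches at $x$ in $T$. So $\mathtt E_a(x,xa)\in T$, unless (a) or (b) forbids the application. We rule out both cases.

- Suppose $x$ has depth $N$. Then $\mathtt{Go}(x)\in J$, directly if $a=0$ and by (F2) if $a=1$. So $\mathtt{Go}(x)\in T$, contrary to the claim.
- Suppose $x$ is a pivot and $a=1$. By (F2), $x0$ is full in $J$. Every address of $x$ in $J$ is an address of $h(x)=x$ in $T$, where $x$ is not full. By Lemma 6(1), $\#^nw$ is therefore the only address of $x$ in $J$. Since $\alpha_i=0$, the word $\#^nw0$ is on track. This contradicts Lemma 9.

Thus $h$ is a homomorphism from $U$ to $T$. ∎

### 5.2 Choosing the Branch

Let $(M_i,I_i,q_i)_{i\in\mathbb N}$ be a computable list in which every triple of a machine, an instance and an $\mathcal L$-query occurs infinitely often. Define a partial function $\psi(e,i)$ by the following procedure.

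1. Wait until $\varphi_e(0),\dots,\varphi_e(i-1)$ have all halted.
2. If $i<|\mathsf{adom}(I_i)|$, return $0$.
3. Otherwise, return $1$ if $T(e,M_i,I_i,i)\models q_i$, and $0$ if not.

Since $\mathcal L$ is effective, $\psi$ is partial computable, and only the first step can diverge. Kleene's recursion theorem provides an index $e$ with $\varphi_e(i)=\psi(e,i)$ for all $i$. By induction on $i$, the function $\varphi_e$ is total. We take $\mathcal C=\mathcal C_e$, so Section 4 applies.

Given $\mathcal R_{e,M}$, $I$ and $q$, the algorithm finds $i\ge|\mathsf{adom}(I)|$ with $(M_i,I_i,q_i)=(M,I,q)$ and accepts exactly when $\alpha_i=1$. To see that it is correct, let $T=T(e,M,I,i)$.

- If $\alpha_i=1$, then $T\models q$ by the choice of $e$, and $T\subseteq U$ by Lemma 16. Hence $U\models q$.
- If $\alpha_i=0$, then $T\not\models q$ by the choice of $e$, and $U\to T$ by Lemma 16. Hence $U\not\models q$.

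Both deductions use only closure under homomorphisms. As $U$ is a universal model, Point 3 follows, and Theorem 1 is proved. ∎

### 5.3 The Class Must Depend on the Language

**Proposition 17.** *If a KB $\mathcal K$ has no finite universal model, then there is an effective homomorphism-closed language $\mathcal L$ for which $\{q\in\mathcal L\mid\mathcal K\models q\}$ is undecidable.*

*Proof.* Let $J_0\subseteq J_1\subseteq\cdots$ be the stages of a computable fair derivation from $\mathcal K$, and $U$ its result. If BCQ entailment from $\mathcal K$ is undecidable, take the BCQs as $\mathcal L$. Otherwise, $F\to U$ is decidable for finite $F$.

No finite $F$ satisfies $U\to F\to U$. If one did, some endomorphism of $U$ would have a finite image, and some power $r$ of it would be idempotent. A body match in $r(U)$ extends to a head match in $U$, and composing with $r$ gives one in $r(U)$. So $r(U)$ would be a finite universal model.

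For each machine $M$, let $q_M$ hold in $J$ if one of the following is true:

- some finite subset of $J$ does not map to $U$;
- $J_t\to J$ for some $t$ such that $M$ halts on the empty tape within $t$ steps.

These queries are closed under homomorphisms, and $U\models q_M$ exactly when $M$ halts.

To evaluate $q_M$ on a finite $J$, first test whether $J\to U$, and accept if not. If $J\to U$, then $U\not\to J$. By König's lemma, some $J_s$ does not map to $J$. Find such an $s$ and check the finitely many $t<s$. ∎

Consequently, a class with decidable entailment for every effective homomorphism-closed language is contained in $\mathrm{CT}^{\rm core}$. Core chase termination and *bts* membership are trivial in such a class, so the quantifiers of Theorem 1 cannot be exchanged.

## 6 Conclusion

For effective homomorphism-closed languages, the problem of Larroque and Manière has a negative answer. Decidable entailment does not guarantee decidable termination for any of the four chase variants, nor even a lower degree of undecidability.

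For *bts* we have proved only a lower bound, and we do not determine the exact degree. The arity of our predicates also depends on the simulated machines. It would be interesting to know whether Theorem 1 holds over binary signatures.
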